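\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Assumption}{Assumption}
\newtheorem{Problem}{Problem}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bM}{\mathbb{M}}
\newcommand{\bP}{\mathbb{P}}

\title{Exact Cooperative Global Robust Output Regulation for a Class of
Nonlinear Multi-Agent Systems with $T^{1/2+o(1)}$ Events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Huang solved the event-triggered cooperative global robust output
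regulation problem, up to a prescribed residual error, for nonlinear agents
with unity relative degree and input-to-state stable inverse dynamics. Their
design guarantees $O(T)$ events on $[0,T]$. We keep their measurements and
their assumptions, which include a known neutrally stable leader, polynomial
steady-state inputs, known compact uncertainty sets and a fixed leader-rooted
digraph, and we strengthen the conclusion in two ways. First, the tracking
error tends to zero exponentially from every initial state, while each
solution still has a positive minimal inter-event time. Second, for any
prescribed nondecreasing $\omega(T)\to\infty$, each agent has at most
$\omega(T)\sqrt T$ events for all large $T$. The exponent $1/2$ is optimal: on
one smooth plant of the class, every deterministic scheme that keeps the state
bounded needs order $\sqrt T/\ln T$ events for some parameter value. Our design
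uses a common clock, noise-free samples, and knowledge of the graph and of the
parametrized model. Its input varies in open loop between events, which is
unavoidable when the steady-state input is not constant.
\end{abstract}

\section{Introduction}

In cooperative robust output regulation, a group of uncertain followers has to
track a reference and reject disturbances produced by a leader, although each
follower sees only its neighbors. For nonlinear followers, global solutions by
continuous feedback and a distributed internal model were given in
\cite{DH,SH}. This paper asks how many measurements such a regulator has to
use on a long time interval.

The question comes from event-triggered control, where the controller receives
a new measurement only when a triggering rule calls for one \cite{Tabuada}. Liu
and Huang \cite[Theorem 3.1]{LH} treated nonlinear agents in normal form with
unity relative degree on a digraph. For each $\epsilon>0$ they constructed a
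piecewise constant distributed control law which gives bounded solutions,
$\limsup_{t\to\infty}\|e(t)\|\le\epsilon$ for the tracking error $e$, and a
positive minimal inter-event time depending on $\epsilon$ and the initial state.

Later work removed the residual error by running the internal model
continuously at the actuator. Reference \cite{KCY} obtained asymptotic
synchronization of nonlinear agents without Zeno behavior, using reference
models whose data are broadcast. Reference \cite{ZSZ} obtained semi-global
exponential regulation by periodic event-triggering and a distributed observer.
In another direction, \cite{QL} gave a fully distributed practical regulator
for linear agents with an unknown exosystem. These papers bound the inter-event
times from below, which gives $O(T)$ events on $[0,T]$. Using a model to save
transmissions is a well established idea \cite{MA}, and the model may be
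learned online \cite{ST}. However, we know of no sublinear bound on the number
of events for the uncertain nonlinear class of \cite{LH}, and of no lower bound
for that class which covers all deterministic schemes.

Under the assumptions of \cite{LH}, and with the same single relative
measurement per agent, we prove three things. First, regulation can be made
global, exact and exponential, with a positive minimal inter-event time along
each solution. Second, the same control law needs only $\omega(T)\sqrt T$ events
on $[0,T]$ for large $T$, where $\omega$ tends to infinity as slowly as we
please. In particular, the error and the average event rate both tend to zero.
Finally, the class contains a plant on which order $\sqrt T/\ln T$ events are
necessary, even for boundedness.

These gains have a price. As in \cite{KCY,ZSZ}, the input is not held constant
between events; Proposition~\ref{prop:zoh} shows that this cannot be avoided in
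general. The agents share a clock and know the graph and the parametrized
model. The design relies on noise-free samples, and its computational load
grows with time. Thus the result determines how many events are needed, and is
not meant as a practical tuning rule.

Several ingredients are borrowed. The global Lyapunov estimate is that of
\cite{LH,SH}. Counting mistakes by discarding a fixed fraction of the candidate
models is the halving method \cite{Littlestone}; see \cite{Ho} for mistake
bounds in robust control by consistent models. The proof of
Lemma~\ref{lem:select} adapts the self-correction argument of \cite{BLR}.
Signaling through the plant is classical in decentralized control \cite{KHY},
and matrix polynomials were used for finite-time distributed computation in
\cite{SuHa}.

\medskip
\noindent{\bf Notation.} The symbol $\col(\cdot)$ stacks column vectors. States
carry the Euclidean norm $\|\cdot\|$, lists of samples or input values carry the
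maximum norm $|\cdot|$, and matrices carry the induced norms. We write $\#$ for
cardinality and $\operatorname{sat}$ for the projection of $\R$ onto $[-1,1]$.
The letter $C$ denotes positive constants which may change from line to line.

\section{Problem formulation and preliminaries}

As in \cite{DH,LH}, the followers are
\begin{equation}\label{plant}
\dot z_i=f_i(z_i,y_i,v,w),\qquad
\dot y_i=g_i(z_i,y_i,v,w)+b_i(w)u_i,\qquad
e_i=y_i-q(v,w),
\end{equation}
for $i=1,\dots,N$, with $z_i\in\R^{n_z}$ and $y_i,u_i\in\R$. The leader is
\begin{equation}\label{leader}
\dot v=Sv,\qquad y_0=q(v,w).
\end{equation}
All functions are smooth and known, and $b_i(w)>0$, $f_i(0,0,0,w)=0$,
$g_i(0,0,0,w)=0$, $q(0,w)=0$. The vector $p=(v(0),w)$ is unknown. It lies in a
known compact set $\bP=\mathbb V\times\mathbb W\subset\R^{n_v}\times\R^{n_w}$ of
arbitrary size. Fix $b_m,b_M$ with $0<b_m\le b_i(w)\le b_M$ on $\mathbb W$.

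The network is a digraph on $\{0,1,\dots,N\}$, where node $0$ is the leader.
Put $\bar a_{ij}=1$ if $(j,i)$ is an edge, and $\bar a_{ij}=0$ otherwise, with
$\bar a_{ii}=0$. The only signal measured by agent $i$ is
\[
e_{vi}=\sum_{j=0}^N\bar a_{ij}(y_i-y_j).
\]
With $e=\col(e_1,\dots,e_N)$ and $e_v=\col(e_{v1},\dots,e_{vN})$, we have
$e_v=He$, where $H_{ii}=\sum_{j=0}^N\bar a_{ij}$ and $H_{ij}=-\bar a_{ij}$ for
$i\ne j$.

The event-triggered mechanism of agent $i$ watches $e_{vi}$ and the time $t$,
and produces the event times $0=t_0^i<t_1^i<\cdots$. The controller sees
$e_{vi}$ at these times only. That is, $u_i(t)$ is determined by $t$, the
initial state of the controller, and the pairs
\begin{equation}\label{info}
\big(t_k^i,\,e_{vi}(t_k^i)\big),\qquad t_k^i\le t .
\end{equation}
Every sample counts as an event, whether it was scheduled or caused by a
threshold. The agents exchange no other data. Let
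$\cN_i(T)=\#\{k:t_k^i\le T\}$.

\begin{Problem}\label{prob}
Find control laws and event-triggered mechanisms of the above kind such that,
for every $p\in\bP$ and every initial state,
\begin{enumerate}
\item the closed-loop solution exists and is bounded on $[0,\infty)$;
\item $\lim_{t\to\infty}e(t)=0$;
\item $\inf_k(t_{k+1}^i-t_k^i)>0$ for $i=1,\dots,N$.
\end{enumerate}
\end{Problem}

We want to solve Problem~\ref{prob} with $\cN_i(T)$ growing as slowly as
possible. The next three assumptions are Assumptions 1--3 of \cite{LH}.

\begin{Assumption}\label{a1}
The eigenvalues of $S$ are semi-simple and lie on the imaginary axis.
\end{Assumption}

\begin{Assumption}\label{a2}
For each $i$, the equation
$\frac{\partial\mathbf z_i}{\partial v}Sv=f_i(\mathbf z_i,q(v,w),v,w)$ has a
smooth global solution $\mathbf z_i(v,w)$ with $\mathbf z_i(0,w)=0$.
\end{Assumption}

\begin{Assumption}\label{a3}
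Each steady-state input
$\mathbf u_i(v,w)=b_i^{-1}\big(\frac{\partial q}{\partial v}Sv
-g_i(\mathbf z_i,q,v,w)\big)$ is a polynomial in $v$, whose coefficients may
depend on $w$.
\end{Assumption}

Write $\mu=(v,w)$. By Assumption~\ref{a1}, all trajectories $\mu(t)$ with
$p\in\bP$ stay in one compact set $\Omega\subset\R^{n_v}\times\mathbb W$, and
$\mu(t)$ is Lipschitz in $p$ with a constant independent of $t$.

Under Assumptions \ref{a1}--\ref{a3}, there are a Hurwitz matrix $M_i$, a column
$Q_i$ and a row $\Psi_i$, all independent of $p$, and a smooth function
$\theta_i(v,w)$ such that
$\frac{\partial\theta_i}{\partial v}Sv=(M_i+Q_i\Psi_i)\theta_i$ and
$\mathbf u_i=\Psi_i\theta_i$; see \cite{Huang} or \cite[Section 2]{LH}. We use
the internal model
\begin{equation}\label{im}
\dot\eta_i=M_i\eta_i+Q_iu_i,\qquad u_i=\Psi_i\eta_i+\bar u_i,
\end{equation}
which needs no measurement. Let
\[
\bar z_i=z_i-\mathbf z_i,\qquad
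\bar\eta_i=\eta_i-\theta_i-b_i^{-1}Q_ie_i,\qquad
Z_i=\col(\bar z_i,\bar\eta_i).
\]
Put $\bar f_i(\bar z_i,e_i,\mu)=f_i(\bar z_i+\mathbf z_i,e_i+q,v,w)
-f_i(\mathbf z_i,q,v,w)$, and define $\bar g_i$ from $g_i$ in the same way.
Differentiation gives the augmented system
\begin{equation}\label{aug}
\dot Z_i=F_i(Z_i,e_i,\mu),\qquad
\dot e_i=\tilde g_i(Z_i,e_i,\mu)+b_i\bar u_i,
\end{equation}
where
\[
F_i=\col\big(\bar f_i,\;M_i\bar\eta_i+b_i^{-1}(M_iQ_ie_i-Q_i\bar g_i)\big),
\qquad
\tilde g_i=\bar g_i+b_i\Psi_i\bar\eta_i+\Psi_iQ_ie_i .
\]
Both functions are smooth and vanish at $(Z_i,e_i)=0$. Let $x_i=\col(Z_i,e_i)$,
$x=\col(x_1,\dots,x_N)$, $B=\operatorname{diag}(b_1,\dots,b_N)$ and
$c_i=[0,\dots,0,1]$, so that $e_i=c_ix_i$.

\begin{Remark}\label{rem:conv}
If $x$ and $\bar u_i$ are bounded, so are $z_i,y_i,\eta_i,u_i$. Moreover,
$u_i-\mathbf u_i=\Psi_i(\bar\eta_i+b_i^{-1}Q_ie_i)+\bar u_i$. It therefore
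suffices to drive $x$ and $\bar u_i$ to zero.
\end{Remark}

\section{Main Result}

We add the two remaining assumptions of \cite{LH}. Assumptions
\ref{a1}--\ref{a5} are in force throughout this section.

\begin{Assumption}\label{a4}
For each $i$ and each compact set of values of $\mu$, there is a $\mathcal C^1$
function $V_{1i}(\bar z_i)$, bounded above and below by class
$\mathcal K_\infty$ functions of $\|\bar z_i\|$, such that on this set
\[
\frac{\partial V_{1i}}{\partial\bar z_i}\bar f_i(\bar z_i,e_i,\mu)
\le-\alpha_{1i}(\|\bar z_i\|)+\gamma_{1i}(e_i)
\quad\text{for all }\bar z_i,e_i .
\]
Here $\gamma_{1i}$ is a known smooth positive definite function, and
$\alpha_{1i}$ is a known class $\mathcal K_\infty$ function with
$\limsup_{s\to0^+}s^2/\alpha_{1i}(s)<\infty$.
\end{Assumption}

\begin{Assumption}\label{a5}
The digraph contains a path from node $0$ to every other node.
\end{Assumption}

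\begin{Remark}\label{rem:known}
We use two known consequences. By Assumption~\ref{a5}, there is a positive
definite diagonal matrix $D$ such that $DH+H^TD$ is positive definite
\cite[Remark 3.2]{LH}. In particular, $H$ is invertible and $H_{ii}>0$. By
Assumption~\ref{a4}, for every smooth $\Delta_i(Z_i)>0$ there are a smooth
$\pi_i(e_i)>0$ and a $\mathcal C^1$ function $V_i(Z_i)$, bounded above and below
by class $\mathcal K_\infty$ functions of $\|Z_i\|$, such that
\begin{equation}\label{supply}
\frac{\partial V_i}{\partial Z_i}F_i(Z_i,e_i,\mu)
\le-\Delta_i(Z_i)\|Z_i\|^2+\pi_i(e_i)e_i^2,\qquad\mu\in\Omega .
\end{equation}
This is shown at the beginning of the proof of \cite[Lemma 3.1]{LH}, by
changing supply functions \cite{SoTe}.
\end{Remark}

We first prepare three lemmas. The first one extracts an exponential rate from
the Lyapunov estimate of \cite{LH}.

\begin{Lemma}\label{lem:iss}
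There are a smooth function $\vartheta$ with $\vartheta(0)=0$ and constants
$\lambda,r_0,K_0>0$, independent of $p$, such that system \eqref{aug} with
$\bar u_i=\vartheta(e_{vi})+d_i(t)$ and $d=\col(d_1,\dots,d_N)$ has the
following properties.
\begin{enumerate}
\item[(a)] If $d$ is bounded on $[0,T)$, where $T\le\infty$, then so is $x$.
\item[(b)] For each $r>0$ there is $\bar K(r)$ such that, if
$\|x(t_0)\|\le r$ and $\|d\|\le\bar d\le r_0$ on $[t_0,t)$, then
$\|x(t)\|\le\bar K(r)\ee^{-\lambda(t-t_0)}+K_0\bar d$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Since $\tilde g_i$ is smooth and vanishes at $x_i=0$, there are smooth positive
functions $\varphi_i,\chi_i$ with
$\tilde g_i^2\le\varphi_i(Z_i)\|Z_i\|^2+\chi_i(e_i)e_i^2$ for $\mu\in\Omega$
\cite[Lemma 7.8]{Huang}. Take $\Delta_i=\varphi_i+1$ in \eqref{supply}. Since
$e=H^{-1}e_v$, there is a smooth nondecreasing $\rho\ge1$ such that
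\[
\sum_i\big(\pi_i(e_i)+\chi_i(e_i)+1\big)e_i^2
\le\max_i\rho(e_{vi}^2)e_{vi}^2\le\|e^*\|^2,
\qquad e_i^*:=\rho(e_{vi}^2)e_{vi}.
\]
Let $\vartheta(s)=-a_0\rho(s^2)s$ and
\[
W=\sum_iV_i(Z_i)+\sum_iD_{ii}b_i\int_0^{e_{vi}^2}\rho(s)\,ds .
\]
With $\tilde g=\col(\tilde g_1,\dots,\tilde g_N)$, the derivative of the second
sum is
\[
2e^{*T}BDH(\tilde g-a_0Be^*+Bd)
\le-(a_0\lambda_1-\lambda_2)\|e^*\|^2+\|\tilde g\|^2+\|d\|^2,
\]
where $\lambda_1=b_m^2\lambda_{\min}(DH+H^TD)$ and
$\lambda_2=(b_M^2+b_M^4)\|DH\|^2$. The choice $a_0=(\lambda_2+1)/\lambda_1$
gives
\begin{equation}\label{Wdot}
\dot W\le-\|x\|^2+\|d\|^2 .
\end{equation}
The function $W$ has class $\mathcal K_\infty$ bounds independent of $w$. Hence
the system is input-to-state stable, uniformly in $p$
\cite[Theorem 4.19]{Khalil}. This proves (a).

For $d=0$, the closed-loop vector field is $J(\mu)x+O(\|x\|^2)$ uniformly on
$\Omega$, where $J$ is its Jacobian at the origin. Since $W$ is $\mathcal C^1$
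and has its minimum at the origin, $\partial W/\partial x\to0$ as $x\to0$,
uniformly in $w$. Thus \eqref{Wdot} gives
$\frac{\partial W}{\partial x}J(\mu)x\le-\|x\|^2/2$ on a fixed ball. The linear
system $\dot x=J(\mu(t))x$ is therefore uniformly asymptotically stable,
uniformly in $p$. By linearity, its transition matrix is bounded by
$K_1\ee^{-2\lambda(t-s)}$ for some $K_1,\lambda>0$.

Choose $r_1>0$ so that the remainder $O(\|x\|^2)$ is at most $\lambda\|x\|/K_1$
for $\|x\|\le r_1$. If $r_0$ is small, input-to-state stability gives a time
$T_r$ such that $\|x\|\le r_1$ after $t_0+T_r$, and a bound on $\|x\|$ depending
only on $r$ before that time. After $t_0+T_r$, variation of constants and
Gronwall's inequality give
$\|x(t)\|\le K_1r_1\ee^{-\lambda(t-t_0-T_r)}+K_1b_M\bar d/\lambda$. This proves
(b).
\end{proof}

Next we linearize agent $i$ of \eqref{aug} at $x_i=0$, without feedback:
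\begin{equation}\label{lin}
\dot\xi=J_i(\mu(t))\xi+b_ic_i^T\nu .
\end{equation}
If $\nu$ has the constant value $\nu_n$ on each \emph{step} $[nh,(n+1)h)$, then
$\xi_n=\xi(nh)$ satisfies
\begin{equation}\label{disc}
\xi_{n+1}=\bar A_i(\mu(nh))\xi_n+\bar B_i(\mu(nh))\nu_n ,
\end{equation}
with output $c_i\xi_n$. The matrices $\bar A_i,\bar B_i$ are smooth in $\mu$,
and $\bar A_i$ is invertible. We call a solution \emph{free} if its input is
zero.

\begin{Lemma}\label{lem:disc}
There are $h,\kappa,K>0$ and $\beta\in(0,1)$ such that the following hold for
all $i$ and all $p\in\bP$.
\begin{enumerate}
\item[(a)] Under the feedback $\nu_n=-\kappa c_i\xi_n$, we have
$\|\xi_{n+s}\|\le K\beta^s\|\xi_n\|$ for all $n,s\ge0$.
\item[(b)] There are $m_p$ and $C_p$, independent of $n$, such that the state at
step $n$ of any free solution splits as $\xi_n=\xi^o+\xi^u$, where
\[
\|\xi^o\|\le C_p\max_{0\le s<m_p}|c_i\xi_{n+s}|,
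\]
and the free solution started from $\xi^u$ at step $n$ has zero output at all
steps $n,n+1,\dots$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) Apply the linearization argument of Lemma~\ref{lem:iss} to \eqref{supply}
with $e_i=0$. It shows that
$\dot Z=\frac{\partial F_i}{\partial Z_i}(0,0,\mu(t))Z$ is exponentially stable,
uniformly in $p$ and in the initial time. By \cite[Theorem 4.12]{Khalil}, this
system has a Lyapunov function $Z^T\Sigma(t)Z$ with derivative $-\|Z\|^2$, where
$\Sigma$ and $\Sigma^{-1}$ are bounded uniformly in $t$ and $p$.

Write $\xi=\col(Z,c_i\xi)$. For large $\kappa$, Young's inequality shows that
$Z^T\Sigma Z+(c_i\xi)^2$ has derivative at most $-\|\xi\|^2/2$ along \eqref{lin}
with the continuous feedback $\nu=-\kappa c_i\xi$. Its square root is a
time-dependent norm which contracts by a factor $\ee^{-\lambda'h}$ over each
step, for a fixed $\lambda'>0$. Holding the feedback constant over the step
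changes the transition matrix by $O(h^2)$, uniformly. For small $h$ the factor
$\ee^{-\lambda'h}+O(h^2)$ is less than one, which proves (a).

(b) Let $\mathcal R(v,w)=(\ee^{Sh}v,w)$, and let $\mathcal X$ be the closure of
$\{\mathcal R^np:n\ge0\}$. By Assumption~\ref{a1}, $\mathcal X$ is compact,
$\mathcal R$ is an isometry for a suitable norm, and $\mathcal R^{n_k}\to I$ for
some $n_k\to\infty$. If $\mu\in\mathcal X$ is close to $\mathcal R^np$, then
$\mathcal R^{n_k-n}\mu$ is close to $p$ for large $k$. Hence every forward orbit
in $\mathcal X$ is dense in $\mathcal X$.

Let $O_m(\mu)$ map a state to the first $m$ outputs of the free solution when
the exogenous state starts at $\mu$. Let $r$ be the largest rank of $O_m(\mu)$
over all $m$ and all $\mu\in\mathcal X$, and suppose it is attained with
$m=m_0$. The set on which $O_{m_0}$ has rank $r$ is nonempty and open in
$\mathcal X$. By density and compactness, there is $m_1$ such that every orbit
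enters this set within $m_1$ steps. The last $m_0$ rows of $O_{m_0+s}(\mu)$
equal $O_{m_0}(\mathcal R^s\mu)$ times an invertible matrix. Hence $O_m(\mu)$
has rank $r$ for all $\mu\in\mathcal X$ and all $m\ge m_p:=m_0+m_1$.

It follows that the kernel of $O_m(\mu)$ is the same for all $m\ge m_p$. Let
$\xi^u$ be the orthogonal projection of $\xi_n$ onto this kernel, with
$\mu=\mu(nh)$. Since the rank is constant on the compact set $\mathcal X$, the
least nonzero singular value of $O_{m_p}$ has a positive lower bound there. This
gives the bound on $\xi^o$. Finally, take the largest $m_p$ and $C_p$ over $i$.
\end{proof}

The third lemma chooses one input for many candidate models. With this input,
either the observed response is small or a third of the models are refuted.

\begin{Lemma}\label{lem:select}
Let $P_\alpha:\R^n\to\R^m$, $\alpha\in\bM$, be a finite nonempty family of affine
maps, and let $r,\gamma>0$. Suppose that for each $\alpha$ there is $U_\alpha$
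with $|U_\alpha|\le r$ and $|P_\alpha(U_\alpha)|\le2\gamma$. Then there is $U$
with $|U|\le3nr$ such that
\[
\#\{\alpha:|P_\alpha(U)-Y|\le\gamma\}\le\tfrac23\,\#\bM
\qquad\text{whenever }|Y|>5\gamma .
\]
\end{Lemma}

\begin{proof}
Suppose not. Then for each $U$ in the cube $\mathcal U=\{|U|\le3nr\}$ there are
$Y(U)$ with $|Y(U)|>5\gamma$ and a set $\bM(U)$ of more than two thirds of the
indices, such that $|P_\alpha(U)-Y(U)|\le\gamma$ for $\alpha\in\bM(U)$. The
points $U$ at which a given subset of $\bM$ can serve as $\bM(U)$ form a
$\sigma$-compact set. Taking the first admissible subset in a fixed order thus
makes $\bM(\cdot)$ measurable.

Normalize the volume of $\mathcal U$ to one. By averaging, there is $\alpha$ for
which $\mathcal E=\{U:\alpha\in\bM(U)\}$ has volume greater than $2/3$. The sets
$\mathcal E$ and $2U_\alpha-\mathcal E$ both lie in
$\mathcal U\cup(\mathcal U+2U_\alpha)$, whose volume is at most
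$1+n\cdot2r/(6nr)=4/3$. Hence they meet, and $U_\alpha$ is the midpoint of two
points $U',U''\in\mathcal E$.

The three sets $\bM(U')$, $\bM(U'')$ and $\bM(U_\alpha)$ have a common element
$\alpha'$. We have $|P_{\alpha'}-P_\alpha|\le2\gamma$ at $U'$ and at $U''$. Since
the maps are affine, the same holds at $U_\alpha$. Therefore
$|Y(U_\alpha)|\le\gamma+2\gamma+2\gamma$, a contradiction.
\end{proof}

We now describe the design. Fix a nondecreasing unbounded function
$\omega:[0,\infty)\to[1,\infty)$.

\medskip
\noindent\emph{Schedule and constants.}
Choose $j_0\ge1$ such that $(j+1)N<2^j$ for $j\ge j_0$. Starting at $t=0$,
divide time into epochs $j=j_0,j_0+1,\dots$. In epoch $j$ put
\begin{equation}\label{par}
\begin{gathered}
\tau=2^j,\qquad
m=\min\Big\{j,\Big\lceil\sqrt{\omega(4^{j-1}h)}\Big\rceil\Big\},\qquad
\ell=(m+1)N,\\
\varepsilon=\beta^{\tau/2},\qquad E=\ee^{L\tau},\qquad
\Gamma=\ee^{a\tau^2},\qquad \bar s_k=\varepsilon^k\Gamma^{-12}.
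\end{gathered}
\end{equation}
The epoch consists of a \emph{feedback phase} of $R_1\tau^2$ steps, followed by
a \emph{prediction phase}. The latter has $R_2\tau$ \emph{rounds} of $\tau$
steps each, numbered $k=0,1,\dots$.

Fix an agent and drop its index. Suppose that the input of \eqref{disc} is zero
in the first $\ell$ steps of round $k$, and then takes the values listed in
$U\in\R^{\tau-\ell}$. If the round starts from $\xi$, denote the list of its
first $m$ outputs by $\cO_k(p)\xi$, and its final state by
$\cA_k(p)\xi+\cB_k(p)U$. Define $\cO_{R_2\tau}$ as if one more round followed.

The constants are chosen in the following order, independently of $j$ and $p$.
\begin{itemize}
\item Choose $L$ so that $E\ge1/\varepsilon$, and so that $E$ bounds the norms
of $\cA_k,\cB_k,\cO_k$ and their Lipschitz constants in $p$, for every agent and
every starting step. This is possible because their blocks are products of at
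most $\tau$ factors, each bounded and Lipschitz in $p$ uniformly in time.
\item Let $\bP_j$ be a maximal $E^{-12}$-separated subset of $\bP$, and let
$n^*=\log_{3/2}\#\bP_j$. Since $\#\bP_j\le(CE^{12})^{n_v+n_w}$, we have
$n^*\le C\tau$. Choose $a\ge1$ so that
\begin{equation}\label{Gam}
\Gamma\ge E^{7n^*+7}.
\end{equation}
\item Let $L_0$ be a Lipschitz constant in $x$ of \eqref{aug} with $\bar u_i=0$,
valid for $\|x\|\le1$ and $\mu\in\Omega$. Choose positive integers $R_1,R_2$
with
\begin{equation}\label{R}
\lambda hR_1\ge14a,\qquad R_2\ln(1/\beta)\ge8L_0hR_1+120a .
\end{equation}
\end{itemize}
By the Cayley--Hamilton theorem, we can also fix real numbers $\varrho_r$ with
$H^{-1}=\sum_{r=0}^{N-1}\varrho_rH^r$.

\medskip
\noindent\emph{Control law and event-triggered mechanism.}
Agent $i$ applies \eqref{im} with
\begin{equation}\label{law}
\bar u_i=\zeta_i+\operatorname{sat}(\nu_i).
\end{equation}
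The piecewise constant signal $\zeta_i$ is set to zero at the start of each
phase. A \emph{threshold event} occurs as soon as
\begin{equation}\label{trig}
|\vartheta(e_{vi}(t))-\zeta_i|\ge
\begin{cases}
\Gamma^{-14}&\text{in a feedback phase},\\
1&\text{in a prediction phase},
\end{cases}
\end{equation}
possibly at the first instant of the phase. At such an event $\zeta_i$ is set to
$\vartheta(e_{vi}(t))$. In addition, a \emph{scheduled event} occurs at the
start of each of the first $\ell$ steps of every round.

The signal $\nu_i$ is zero except as prescribed by the following four
operations, which each agent performs in round $k$.

\smallskip
\noindent(S1) \emph{Measure.}
The first $m$ scheduled samples are stored. The other $mN$ are taken during
pulses. A \emph{pulse of value $\alpha_i$} at the scheduled time $t$ is the
input
\[
\nu_i=\Gamma^9\alpha_i/h\ \text{ on }[t-h\Gamma^{-6},t),\qquad
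\nu_i=-\Gamma^9\alpha_i/h\ \text{ on }[t,t+h\Gamma^{-6}).
\]
Its \emph{reading} is $\Gamma^{-3}e_{vi}(t)$. The first $N$ of these times serve
for calibration. At the $i$th one, only agent $i$ sends a pulse, of value
$\Gamma\bar s_k$. It divides its reading by $H_{ii}\Gamma\bar s_k$ and projects
the result onto $[b_m,b_M]$ to obtain $\hat b_i$.

The $m$ stored samples are then processed in turn. Let $\alpha_i^0$ be one of
them. For $r=1,\dots,N-1$, all agents send pulses of values
$\alpha_i^{r-1}/\hat b_i$ at the next scheduled time and call their readings
$\alpha_i^r$. Agent $i$ computes $\sum_{r=0}^{N-1}\varrho_r\alpha_i^r$. These
$m$ numbers form its vector $Y_k$.

\smallskip
\noindent(S2) \emph{Update.}
If $k=0$, set $\bM=\bP_j$ and $s_0=\max\{\bar s_0,|Y_0|\}$. If $k\ge1$, set
$s_k=\max\{\varepsilon s_{k-1},|Y_k|\}$, and delete from $\bM$ every $\hat p$
with $|P_{k-1,\hat p}(U_{k-1})-Y_k|>\gamma_{k-1}$. In both cases put
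$\gamma_k=\varepsilon s_k/5$.

\smallskip
\noindent(S3) \emph{Predict.}
For each $\hat p\in\bM$, let $\hat\xi$ be the vector of least norm with
\begin{equation}\label{fit}
\|\hat\xi\|\le E^5s_k,\qquad|\cO_k(\hat p)\hat\xi-Y_k|\le2E^{-6}s_k,
\end{equation}
and put
$P_{k,\hat p}(U)=\cO_{k+1}(\hat p)\big(\cA_k(\hat p)\hat\xi+\cB_k(\hat p)U\big)$.
Delete $\hat p$ if \eqref{fit} has no solution, or if
$\min_{|U|\le Es_k}|P_{k,\hat p}(U)|>2\gamma_k$.

\smallskip
\noindent(S4) \emph{Act.}
Choose $U_k$, by any fixed rule, as in Lemma~\ref{lem:select} for the maps
$P_{k,\hat p}$, $\hat p\in\bM$, with $r=Es_k$ and $\gamma=\gamma_k$. If $\bM$ is
empty, take $U_k=0$. The entries of $U_k$ are the values of $\nu_i$ in the last
$\tau-\ell$ steps of the round.

\medskip
This design uses only the data \eqref{info}. Note that $s_k\ge\bar s_k$, and
that $|U_k|\le3\tau Es_k\le E^2s_k$ for large $j$. From now on, $x^k$ denotes the
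state $x_i$ of the agent under discussion at the start of round $k$. Matrices
written without an argument are evaluated at the true $p$.

The next lemma shows that, near the origin, each agent behaves as a linear
system which measures its own error $e_i$.

\begin{Lemma}\label{lem:round}
The following holds for all large $j$. Suppose that every agent enters round $k$
with $\zeta_i=0$ and $\|x^k\|\le\Gamma\bar s_k$. Then, for every agent,
\begin{equation}\label{err1}
|Y_k-\cO_kx^k|\le\Gamma^{-1}\bar s_k .
\end{equation}
If in addition $|U_k|\le\Gamma\bar s_k$ for every agent, then
\begin{equation}\label{err2}
\|x^{k+1}-\cA_kx^k-\cB_kU_k\|\le\Gamma^{-1}\bar s_k ,
\end{equation}
the round contains no threshold event, and $\|x\|,|\nu_i|\le\Gamma^{-1}$
throughout the round.
\end{Lemma}

\begin{proof}
Put $s=\bar s_k\le\Gamma^{-12}$. The symbol $\lesssim$ hides a factor
$\ee^{C\tau}$, with $C$ independent of $j$ and $k$. Any such factor is
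$o(\Gamma)$. For \eqref{err1} we work on the first $\ell$ steps, where $U_k$
plays no role. For the other claims we work on the whole round.

Let $\varpi_i$ be the integral of the pulses of agent $i$ from the start of the
round. Its graph consists of disjoint triangles. A pulse of value $\alpha_i$
gives a triangle of height $\Gamma^3\alpha_i$ and area $h\Gamma^{-3}|\alpha_i|$.
Put $\tilde x_i=x_i-b_ic_i^T\varpi_i$ and $\tilde e_i=c_i\tilde x_i$. Pulses of
values $\alpha=\col(\alpha_1,\dots,\alpha_N)$ at time $t$ produce the vector of
readings
\begin{equation}\label{read}
HB\alpha+\Gamma^{-3}H\tilde e(t).
\end{equation}

Let $X(t)$ be the larger of $\Gamma s$ and the supremum of
$\max_i\|\tilde x_i\|$ from the start of the round to $t$. Consider the maximal
initial interval on which $X\le\Gamma^2s$, no threshold event occurs, and the
saturation is inactive. Each chain in (S1) has fewer than $N$ pulses, and
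$\hat b_i\ge b_m$. By \eqref{read}, all pulse values computed up to time $t$ are
therefore $\lesssim X(t)$. Thus
\begin{equation}\label{size}
\|x\|\lesssim\Gamma^3X\le\Gamma^{-7},\qquad
|\nu_i|\lesssim\Gamma^9X\le\Gamma^{-1}.
\end{equation}
So, for large $j$, neither a threshold event nor saturation can end the
interval.

On this interval, $\tilde x_i$ satisfies \eqref{lin}, driven only by the entries
of $U_k$, with an additive error of norm at most
$C(\|\tilde x_i\|^2+|\varpi_i|)$. The integral of this error is
$\lesssim X^2+\Gamma^{-3}X\lesssim\Gamma^{-3}X$. Variation of constants gives
$X\lesssim\Gamma s+\Gamma^{-3}X$, and hence $X\lesssim\Gamma s$. In particular,
$X$ cannot reach $\Gamma^2s$, and the interval is the whole interval under
consideration.

It follows that $\tilde x_i$ differs from the corresponding solution of
\eqref{lin} by $\lesssim\Gamma^{-2}s$. Since $\tilde x_i=x_i$ outside the
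pulses, this proves \eqref{err2}. Inserting $X\lesssim\Gamma s$ in \eqref{size}
gives $\|x\|,|\nu_i|\lesssim\Gamma^{-2}$, which proves the stated bounds.

Finally, the second term of \eqref{read} is $\lesssim\Gamma^{-2}s$. Hence
$|\hat b_i-b_i|\lesssim\Gamma^{-3}$, and then
$\|\alpha^r-H\alpha^{r-1}\|\lesssim\Gamma^{-2}s$ in each chain. So
$\sum_r\varrho_r\alpha^r$ differs from $H^{-1}\alpha^0$ by
$\lesssim\Gamma^{-2}s$. But $H^{-1}\alpha^0$ is the value of $e$ at the time of
the stored sample. Together with the comparison with \eqref{lin}, this proves
\eqref{err1}.
\end{proof}

\begin{Lemma}\label{lem:phase}
For each $p\in\bP$, the following holds for all large $j$. If
$\|x\|\le\Gamma^{-13}$ at the start of the prediction phase, then this phase
contains no threshold event, $\|x\|,|\nu_i|\le\Gamma^{-1}$ throughout it, and
$\|x\|\le\beta^{R_2\tau^2/2}$ at its end.
\end{Lemma}

\begin{proof}
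First we derive three properties of the true linear model. For large $j$ we
have $m\ge m_p$. By Lemma~\ref{lem:disc}(b), any state $\xi$ at the start of
round $k$ splits with $\|\xi^o\|\le C_p|\cO_k\xi|$ and
$\cO_{k+1}\cA_k\xi^u=0$. The free solution from $\xi^u$ has zero output, so it
is also a solution under the feedback of Lemma~\ref{lem:disc}(a). Hence
$\|\cA_k\xi^u\|\le K\varepsilon^2(\|\xi\|+\|\xi^o\|)$. For large $j$, and for all
$k$ and $\xi$, we conclude that
\begin{align}
\|\cA_k\xi\|&\le E^2|\cO_k\xi|+\tfrac{\varepsilon}{2}\|\xi\|,\label{P1}\\
|\cO_{k+1}\cA_k\xi|&\le E^3|\cO_k\xi| .\label{P2}
\end{align}
Now start \eqref{disc} from $\xi^o$, let it run freely for $\ell$ steps, and
apply the feedback of Lemma~\ref{lem:disc}(a) for $\tau-\ell$ steps. Let $U$ list
these inputs. Since $m\le\ell\le(j+1)N$, any fixed constant raised to the power
$m$ or $\ell$ is at most $\tau^C$. Therefore $|U|\le C_p\tau^C|\cO_k\xi|$ and
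$|\cO_{k+1}(\cA_k\xi+\cB_kU)|\le C_p\tau^C\varepsilon^2|\cO_k\xi|$. So, for large
$j$, each $\xi$ admits a $U$ with
\begin{equation}\label{P3}
|U|\le\tfrac E2|\cO_k\xi|,\qquad
|\cO_{k+1}(\cA_k\xi+\cB_kU)|\le\tfrac{\varepsilon}{10}|\cO_k\xi| .
\end{equation}

Next, choose $p^\circ\in\bP_j$ with $\|p^\circ-p\|\le E^{-12}$. Call round
$k\ge1$ a \emph{miss} of an agent if
$|Y_k|>\varepsilon s_{k-1}=5\gamma_{k-1}$. Let $n_k$ be its number of misses up
to and including round $k$. We prove by induction on $k$, for all agents
together, that there is no threshold event in this phase before round $k$, and
that
\begin{equation}\label{ind}
\|x^k\|\le E^5s_k,\qquad s_k\le E^{7n_k}\bar s_k,\qquad
p^\circ\in\bM\text{ after (S2) of round }k .
\end{equation}
For $k=0$ we have $\|x^0\|\le\Gamma^{-1}\bar s_0$. By \eqref{err1},
$|Y_0|\le(E+1)\Gamma^{-1}\bar s_0\le\bar s_0$. Thus $s_0=\bar s_0$ and
\eqref{ind} holds.

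Suppose the claim holds for $k$. By (S4) and Lemma~\ref{lem:select}, each miss
multiplies $\#\bM$ by at most $2/3$. Since $\bM$ still contains $p^\circ$, we
have $n_k\le n^*$. By \eqref{Gam},
\begin{equation}\label{scale}
E^7s_k\le\Gamma\bar s_k .
\end{equation}
So both parts of Lemma~\ref{lem:round} apply to round $k$. The round has no
threshold event, and the errors in \eqref{err1} and \eqref{err2} are at most
$E^{-6}s_k$. In particular, $|\cO_kx^k|\le2s_k$.

We check that $p^\circ$ survives (S3). Since
$\|\cO_k(p^\circ)-\cO_k\|\le E^{-11}$, the vector $x^k$ satisfies \eqref{fit}
for $p^\circ$. So $\hat\xi$ exists, and $|\cO_k(\hat\xi-x^k)|\le4E^{-6}s_k$. The
products $\cO_{k+1}\cA_k$ and $\cO_{k+1}\cB_k$ have Lipschitz constant $2E^2$ in
$p$. By \eqref{P2} and $\varepsilon E\ge1$, every $U$ with $|U|\le E^2s_k$
satisfies
\begin{equation}\label{pred}
|P_{k,p^\circ}(U)-\cO_{k+1}(\cA_kx^k+\cB_kU)|
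\le2E^{-10}(E^5+E^2)s_k+4E^{-3}s_k\le\gamma_k/2 .
\end{equation}
Now \eqref{P3} with $\xi=x^k$ gives a $U$ with $|U|\le Es_k$ and
$|P_{k,p^\circ}(U)|\le3\gamma_k/2$. Hence $p^\circ$ survives (S3).

By \eqref{P1} and \eqref{err2},
\begin{equation}\label{next}
\|x^{k+1}\|\le\big(2E^2+\tfrac{\varepsilon}{2}E^5+E^3+1\big)s_k
\le\varepsilon E^5s_k\le\Gamma\bar s_{k+1},
\end{equation}
where the last inequality uses \eqref{scale}. Suppose that another round
follows. Since $s_{k+1}\ge\varepsilon s_k$, \eqref{next} gives the first claim
of \eqref{ind} for $k+1$. It also shows that \eqref{err1} holds in round $k+1$,
with an error of at most $\varepsilon E^{-6}s_k$. Therefore
$|Y_{k+1}|\le\varepsilon E^7s_k$. So $s_{k+1}\le\varepsilon E^7s_k$ at a miss,
and $s_{k+1}=\varepsilon s_k$ otherwise. This is the second claim. By
\eqref{pred}, \eqref{err2} and \eqref{err1},
\[
|Y_{k+1}-P_{k,p^\circ}(U_k)|\le\gamma_k/2+(E+1)E^{-6}s_k\le\gamma_k .
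\]
Thus $p^\circ$ survives (S2) of round $k+1$, and the induction is complete.

The bounds during the phase now follow from Lemma~\ref{lem:round}. For the last
round, \eqref{next} gives
$\|x\|\le\sqrt N\,\Gamma^{-11}\varepsilon^{R_2\tau}\le\beta^{R_2\tau^2/2}$.
\end{proof}

Combining Lemmas \ref{lem:iss} and \ref{lem:phase}, we obtain the main theorem.

\begin{Theorem}\label{thm:main}
Let Assumptions \ref{a1}--\ref{a5} hold, and let
$\omega:[0,\infty)\to[1,\infty)$ be nondecreasing and unbounded. Then the
control law \eqref{im}, \eqref{law}, (S1)--(S4), with the threshold events
\eqref{trig} and the common schedule \eqref{par}, solves Problem~\ref{prob}.
Moreover, there is $\lambda_0>0$ such that, for every $p\in\bP$ and all initial
states $z_i(0),y_i(0),\eta_i(0)$, there are $C_0,T_0>0$ for which the following
hold for $i=1,\dots,N$:
\begin{enumerate}
\item[(a)] $\|x(t)\|+|u_i(t)-\mathbf u_i(v(t),w)|\le C_0\ee^{-\lambda_0t}$ for
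all $t\ge0$;
\item[(b)] after $T_0$ there is no threshold event, and consecutive events are
at least $h$ apart;
\item[(c)] $\cN_i(T)\le\omega(T)\sqrt T$ for all $T\ge T_0$.
\end{enumerate}
\end{Theorem}

\begin{proof}
We first show that the solution exists for all time. Put
$d_i=\bar u_i-\vartheta(e_{vi})$. By \eqref{law} and \eqref{trig}, $|d_i|\le2$ at
all times, and $|d_i|\le\Gamma^{-14}$ in feedback phases. By
Lemma~\ref{lem:iss}(a), there is $r$ such that $\|x\|\le r$ on the maximal
interval of existence. So $\bar u_i$ and $\frac{d}{dt}\vartheta(e_{vi})$ are
bounded there. Within one phase the threshold is a positive constant, so the
gaps between the threshold events of an agent in that phase have a positive
lower bound. Each phase therefore contains finitely many events, and the
solution exists and is bounded on $[0,\infty)$.

Next, let $j$ be large. By Lemma~\ref{lem:iss}(b) and \eqref{R}, at the end of
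the feedback phase of epoch $j$ we have
\[
\|x\|\le\big(\bar K(r)+K_0\sqrt N\big)\Gamma^{-14}\le\Gamma^{-13}.
\]
Hence Lemma~\ref{lem:phase} applies to the prediction phase of that epoch.

The following feedback phase has length $4hR_1\tau^2$ and threshold
$\Gamma_+^{-14}$, where $\Gamma_+=\Gamma^4$. Until its first threshold event, all
$\bar u_i$ are zero. By Gronwall's inequality and \eqref{R}, up to that time
\[
\|x\|\le\beta^{R_2\tau^2/2}\,\ee^{4L_0hR_1\tau^2}
\le\ee^{-60a\tau^2}=\Gamma_+^{-15}.
\]
Thus $|\vartheta(e_{vi})|\le C\Gamma_+^{-15}<\Gamma_+^{-14}$, and no threshold
event occurs in this phase.

We have shown that, in every sufficiently late epoch, there is no threshold
event and $\|x\|,|\bar u_i|\le\Gamma^{-1}$. Epoch $j$ ends before time
$\frac43h(R_1+R_2)4^j$. So $\Gamma^{-1}\le\ee^{-\lambda_0t}$ throughout that
epoch, where $\lambda_0=3a/(4h(R_1+R_2))$. With Remark~\ref{rem:conv}, this
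proves (a).

Scheduled events lie in $h\mathbb Z$, and there are finitely many other events.
This proves (b) and property 3 of Problem~\ref{prob}.

Finally, epoch $j$ contains $R_2N(m+1)2^j$ scheduled events per agent, and $m$
is nondecreasing in $j$. If $T$ lies in epoch $j>j_0$, then $T\ge4^{j-1}h$. Hence
$2^j\le2\sqrt{T/h}$ and $m\le\lceil\sqrt{\omega(T)}\rceil$. Summing over the
epochs gives $\cN_i(T)=O\big(\sqrt{\omega(T)T}\big)$. Since
$\omega(T)\to\infty$, this proves (c).
\end{proof}

\begin{Remark}
The square root has a simple source. To predict for $\tau$ steps, we need a model
with precision $\ee^{-C\tau}$. There are $\ee^{O(\tau)}$ such models, so there
are $O(\tau)$ misses. A phase of order $\tau$ rounds absorbs them, and it lasts
for a time of order $\tau^2$. The factor $\omega$ appears only because $m_p$ in
Lemma~\ref{lem:disc} need not be bounded on $\bP$. We never require $p$ to be
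identifiable.
\end{Remark}

The control law of \cite{LH} is constant between events. We close this section
by showing that, in general, no law of that form solves Problem~\ref{prob}, and
that such a law needs at least linearly many events even for a small residual
error.

\begin{Proposition}\label{prop:zoh}
Fix $p$ and $i$ such that $\mathbf u_i(v(t),w)$ is not constant in $t$. For each
$T_1>0$ there is $\epsilon>0$ with the following property. If $u_i$ is constant
between events and $\limsup_{t\to\infty}|e_i(t)|\le\epsilon$, then every
sufficiently late interval of length $T_1$ contains an event of agent $i$.
\end{Proposition}

\begin{proof}
By Assumption~\ref{a4}, the $\bar z_i$-subsystem is input-to-state stable with
input $e_i$. So, if the claim fails, there are solutions and intervals
$[t_n,t_n+T_1]$ on which $u_i$ is constant and on which $e_i$ and $\bar z_i$ tend
to zero uniformly as $n\to\infty$. Passing to a subsequence, let
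$v(t_n)\to v^*$.

Integrating $\dot e_i=\bar g_i+b_i(u_i-\mathbf u_i)$ shows that
$s\mapsto\int_0^s\mathbf u_i(\ee^{St}v^*,w)\,dt$ is a uniform limit of linear
functions on $[0,T_1]$. Hence $\mathbf u_i(\ee^{St}v^*,w)$ is constant on
$[0,T_1]$. Being analytic in $t$, it is constant on $\R$. By
Assumption~\ref{a1}, $\ee^{-St_n}v^*\to v(0)$. So $\mathbf u_i(v(t),w)$ is
constant, a contradiction.
\end{proof}

\section{An Example}

Theorem~\ref{thm:main} applies, for instance, to the Lorenz network for which
Assumptions \ref{a1}--\ref{a5} are verified in \cite[Section 4]{LH}. Here we
construct a different member of the class, which shows that the exponent $1/2$
cannot be lowered.

Let $N=1$, $q=0$ and $\mathbb W=[0,1]$. The leader consists of two oscillators
with the known trajectory
\[
v(t)=\col\big(\cos2\pi t,\ \sin2\pi t,\ \cos2\sqrt2\pi t,\ \sin2\sqrt2\pi t\big).
\]
It moves on a torus with coordinates $(\phi_1,\phi_2)=(t,\sqrt2t)\bmod1$, and we
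take $\phi_1\in[0,1)$. Let $\psi_1,\psi_2,\psi_3\ge0$ be smooth functions with
unit integral and compact support in $(0,\frac13)$, $(\frac13,\frac23)$ and
$(\frac23,1)$, respectively. The plant is
\begin{equation}\label{ex}
\begin{aligned}
\dot z&=-z+\psi_2(\phi_1)\,\sigma(\phi_2-\sqrt2\phi_1,w)\,z+5\psi_3(\phi_1)\,y,\\
\dot y&=5\psi_1(\phi_1)\,z+u,
\end{aligned}
\end{equation}
where $\sigma\ge0$ is smooth and $1$-periodic in its first argument. On the time
interval $[n,n+1)$, the factor $\sigma$ in \eqref{ex} has the constant value
$\sigma_n(w)=\sigma(\sqrt2n,w)$.

To define $\sigma$, consider words whose $k$th letter $(n_k,l_k)$ lies in
\[
\Lambda_k=\{0,\dots,k^4\}\times\{0,\dots,k^3\}.
\]
Assign the interval $[0,1]$ to the empty word. Given the interval of a word of
length $k-1$, cut it into $2\#\Lambda_k+1$ equal closed pieces, and assign the
even-numbered pieces to its extensions by one letter. The intervals
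$I_{\mathbf a}$ of the words $\mathbf a$ of length $k$ then have a common length
$r_k\ge\ee^{-Ck\ln(k+1)}$, and they are at least $r_k$ apart. Each infinite word
determines one $w\in[0,1]$.

We use two families of rescaled copies of fixed smooth bumps with values in
$[0,1]$. The function $\chi_{\mathbf a}$ equals $1$ on $I_{\mathbf a}$ and
vanishes at distance $r_k/3$ or more from it. The $1$-periodic function
$\varphi_k$ equals $1$ on $\mathbb Z$ and vanishes at distance $1/(4k^4)$ or more
from $\mathbb Z$. Put
\begin{equation}\label{sigma}
\sigma(\phi,w)=\sum_{k\ge1}\delta_k
\sum_{\mathbf a\text{ of length }k}
l_k\,\chi_{\mathbf a}(w)\,\varphi_k(\phi-\sqrt2n_k),
\qquad\delta_k=\delta_0\,\ee^{-k\ln^2(k+1)},
\end{equation}
where $(n_k,l_k)$ is the last letter of $\mathbf a$.

The $k$th term has $\mathcal C^s$ norm at most $C_s\delta_kk^3(k^4/r_k)^s$. This
is summable for every $s$, so $\sigma$ is smooth. Fix $\delta_0>0$ so small that
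$\psi_2\sigma\le1/2$. Extend the coefficients of \eqref{ex} from the torus to
$\R^4$ by a smooth cutoff in the two radii, with values in $[0,1]$. Then
Assumptions \ref{a1}--\ref{a5} hold with $\mathbf z=0$, $\mathbf u=0$ and the
function $z^2$, whose derivative is at most $-z^2/2+Cy^2$.

The lower bound holds for a wider class of schemes than that of Section 2. A
\emph{deterministic causal scheme} decides from $y|_{[0,t]}$ whether $t$ is an
event. At each event $t_k$, including $t_0=0$, it uses the whole record
$y|_{[0,t_k]}$ to select a locally integrable function on $[t_k,\infty)$. This
function is applied as the input until the next event.

\begin{Theorem}\label{thm:lower}
Consider \eqref{ex} with $z(0)=1$ and $y(0)=0$. Suppose that, for every
$w\in[0,1]$, a deterministic causal scheme produces finitely many events on
bounded intervals and keeps $z$ bounded on $[0,\infty)$. Then there is
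$w\in[0,1]$ such that
\[
\liminf_{T\to\infty}\frac{\cN_1(T)\ln T}{\sqrt T}>0 .
\]
\end{Theorem}

\begin{proof}
We begin with two observations.

(i) Let $w$ be given by an infinite word. The contribution of the $k$th term of
\eqref{sigma} to the sequence $(\sigma_n)$ depends only on the $k$th letter. It
equals $l_k\delta_k$ at $n=n_k$, and it is zero at all other $n\le k^4$. Indeed,
$|2n^2-n'^2|\ge1$ for integers $n\ne0$ and $n'$, and this gives
$\operatorname{dist}(\sqrt2n,\mathbb Z)\ge1/(4|n|)$.

(ii) The numbers $\sigma_0,\dots,\sigma_{n-1}$ determine $z(n)$, the output on
$[0,n+1]$, and the events in $[0,n+1)$ together with the functions selected at
them. Indeed, $\sigma_n$ acts on $z$ only after time $n+\frac13$, and $z$ does
not act on $y$ between $n+\frac13$ and $n+1$.

We now construct an infinite word with $n_1=0$ and $n_k<n_{k+1}\le n_k+k^3$. These
conditions imply $n_{k+1}\le k^4$. Suppose that the first $k-1$ letters and $n_k$
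have been chosen. For $l=0,\dots,k^3$, let $w_l$ be given by these letters,
followed by $(n_k,l),(0,0),(0,0),\dots$. By (i), among the indices $n\le k^4$,
the number $\sigma_n(w_l)$ depends on $l$ only for $n=n_k$.

Let $n(l)$ be the least integer $n>n_k$ such that either $n=n_k+k^3$ or
$[n,n+1)$ contains an event for $w_l$. There are $k^3+1$ values of $l$ and only
$k^3$ possible values of $n(l)$. Choose $l\ne l'$ with $n(l)=n(l')$, and call
this common value $n_{k+1}$.

By (ii), the solutions for $w_l$ and $w_{l'}$ have the same $z(n_k)$, the same
output on $[0,n_k+1]$, and the same selections before $n_k+1$. Neither has an
event in $[n_k+1,n_{k+1})$. Hence their inputs agree on $[0,n_{k+1})$. Let
$(\tilde z,\tilde y)$ be their difference. Since $\psi_3$ acts after $\psi_2$ in
each unit interval,
\[
\tilde y(n_k+1)=0,\qquad
|\tilde z(n_k+1)|
=\ee^{-1}\big|\ee^{\sigma_{n_k}(w_l)}-\ee^{\sigma_{n_k}(w_{l'})}\big|\,|z(n_k)|
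\ge\ee^{-1}\delta_k|z(n_k)| .
\]

On $[n_k+1,n_{k+1}]$ the two plants have the same coefficients, so the
difference solves \eqref{ex} with $u=0$. The off-diagonal coefficients are
nonnegative. After a change of sign if necessary, $\tilde z$ and $\tilde y$
therefore stay nonnegative. On each unit interval $[n,n+1]$ in this range we have
$\tilde z\ge\ee^{-1}\tilde z(n)$. Hence $\tilde y\ge5\ee^{-1}\tilde z(n)$ after
time $n+\frac13$, and so
$\tilde z(n+1)\ge25\ee^{-2}\tilde z(n)\ge\ee\,\tilde z(n)$. It follows that one
of the two solutions satisfies
\begin{equation}\label{grow}
|z(n_{k+1})|\ge\tfrac12\,\delta_k\,\ee^{\,n_{k+1}-n_k-2}\,|z(n_k)| .
\end{equation}
Let $l_k\in\{l,l'\}$ be its index. This completes the construction.

Let $w$ be given by the resulting word. By (i), the letters after the $k$th one
do not change $\sigma_n$ for $n<n_{k+1}$. By (ii), the solution for $w$ therefore
satisfies \eqref{grow} for every $k$, and it has an event in
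$[n_{k+1},n_{k+1}+1)$ whenever $n_{k+1}-n_k<k^3$. Multiplying the inequalities
\eqref{grow} gives
\[
\ln|z(n_{k+1})|\ge n_{k+1}-Ck^2\ln^2(k+1).
\]
Since $z$ is bounded, $n_{k+1}+1\le C'k^2\ln^2(k+1)$ for some $C'$. In
particular, there is $k_0$ such that $n_{k+1}-n_k<k^3$ for all $k>k_0$. Hence
$\cN_1\big(C'k^2\ln^2(k+1)\big)\ge k-k_0$ for all $k$. Since $\cN_1$ is
nondecreasing, the claim follows.
\end{proof}

\begin{Remark}
Every deterministic solution of Problem~\ref{prob} for \eqref{ex} is a scheme of
the kind considered in Theorem~\ref{thm:lower}. So the bound in
Theorem~\ref{thm:main}(c) cannot be replaced by $O(T^\alpha)$ with $\alpha<1/2$.
This is a statement about the whole class. A particular plant may need fewer
events.
\end{Remark}

\section{Conclusion}

For the nonlinear multi-agent systems of \cite{LH}, practical regulation with
$O(T)$ events can be improved to exact exponential regulation with
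$T^{1/2+o(1)}$ events, provided that the agents share a clock, know the graph and
the parametrized model, sample without noise, and may vary their inputs between
events. The result is global, keeps a positive minimal inter-event time along
each solution, and has the best possible exponent among deterministic schemes.
The gap between $\sqrt T/\ln T$ and $\omega(T)\sqrt T$ remains open, as does the
effect of measurement noise.

\begin{thebibliography}{99}

\bibitem{BLR}
M. Blum, M. Luby and R. Rubinfeld, Self-testing/correcting with applications to
numerical problems, \emph{J. Comput. System Sci.} 47 (1993), 549--595.

\bibitem{DH}
Y. Dong and J. Huang, Cooperative global output regulation for a class of
nonlinear multi-agent systems, \emph{IEEE Trans. Automat. Control} 59 (2014),
1348--1354.

\bibitem{Ho}
D. Ho, H. M. Le, J. C. Doyle and Y. Yue, Online robust control of nonlinear
systems with large uncertainty, arXiv:2103.11055, 2021.

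\bibitem{Huang}
J. Huang, \emph{Nonlinear Output Regulation: Theory and Applications}, SIAM,
2004.

\bibitem{Khalil}
H. K. Khalil, \emph{Nonlinear Systems}, 3rd ed., Prentice Hall, 2002.

\bibitem{KCY}
G. D. Khan, Z. Chen and Y. Yan, Event-triggered output synchronization of
heterogeneous nonlinear multi-agents, arXiv:1908.07803, 2019.

\bibitem{KHY}
H. Kobayashi, H. Hanafusa and T. Yoshikawa, Controllability under decentralized
information structure, \emph{IEEE Trans. Automat. Control} 23 (1978), 182--188.

\bibitem{Littlestone}
N. Littlestone, Learning quickly when irrelevant attributes abound: a new
linear-threshold algorithm, \emph{Machine Learning} 2 (1988), 285--318.

\bibitem{LH}
W. Liu and J. Huang, Cooperative global robust output regulation for a class of
nonlinear multi-agent systems by distributed event-triggered control,
arXiv:1707.08421, 2017.

\bibitem{MA}
L. A. Montestruque and P. J. Antsaklis, On the model-based control of networked
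systems, \emph{Automatica} 39 (2003), 1837--1843.

\bibitem{QL}
Y. Qian and L. Liu, Event-triggered robust cooperative output regulation for a
class of linear multi-agent systems with an unknown exosystem,
arXiv:2403.00645, 2024.

\bibitem{ST}
F. Solowjow and S. Trimpe, Event-triggered learning, arXiv:1904.03042, 2019.

\bibitem{SoTe}
E. D. Sontag and A. R. Teel, Changing supply functions in input/state stable
systems, \emph{IEEE Trans. Automat. Control} 40 (1995), 1476--1478.

\bibitem{SH}
Y. Su and J. Huang, Cooperative global robust output regulation for nonlinear
uncertain multi-agent systems in lower triangular form, \emph{IEEE Trans.
Automat. Control} 60 (2015), 2378--2389.

\bibitem{SuHa}
S. Sundaram and C. N. Hadjicostis, Finite-time distributed consensus in graphs
with time-invariant topologies, \emph{Proc. American Control Conference}, 2007,
711--716.

\bibitem{Tabuada}
P. Tabuada, Event-triggered real-time scheduling of stabilizing control tasks,
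\emph{IEEE Trans. Automat. Control} 52 (2007), 1680--1685.

\bibitem{ZSZ}
S. Zheng, P. Shi and H. Zhang, Semi-global periodic event-triggered output
regulation for nonlinear multi-agent systems, arXiv:2201.01198, 2022.

\end{thebibliography}

\end{document}
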